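# A facial characterization of the stability of Motzkin decomposability under intersection and addition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let finitely many closed convex cones in $\mathbb{R}^n$ be given. We prove that all nonempty intersections of Motzkin decomposable sets with these respective recession cones are Motzkin decomposable if and only if the faces of the cones satisfy a linear error bound with a common constant. No qualification condition is assumed. We derive a similar necessary and sufficient condition for sums of Motzkin decomposable functions with given recession functions. We also characterize the finite families of compact convex domains on which infimal convolution preserves the Lipschitz property.

**Keywords:** Motzkin decomposition, recession cone, face, error bound, infimal convolution.

## 1 Introduction

Motzkin's theorem on the structure of polyhedra [12] led the authors of [3] to call *Motzkin decomposable* the subsets of $\mathbb{R}^n$ which are sums of a compact convex set and a closed convex cone, as well as the functions having such epigraphs. These objects are now well understood individually; see [3, 4, 5, 9, 14]. In particular, Martínez-Legaz and Thibault [9] showed that a finite-valued convex function is Motzkin decomposable exactly when its conjugate is Lipschitz on its domain.

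Much less is known about their calculus. A plane section of a circular cone may be bounded by a hyperbola, so the property can be lost under intersection, addition of functions and composition with a linear mapping. It is preserved by the addition of an affine function [5, 9], by sums with separate variables, and by linear preimages of sets lying in the range of the mapping [9]. It is also preserved by intersections when all the recession cones are polyhedral [8, Section 5]. Sufficient conditions for Minkowski sums are given in [10]. To our knowledge, no necessary and sufficient condition has been given for intersections or for sums of functions.

Our purpose is to give such conditions in terms of the recession data. Given closed convex cones $P_1,\dots,P_m$ in $\mathbb{R}^n$, we prove that all nonempty sets $\bigcap_i(K_i+P_i)$, with $K_i$ compact and convex, are Motzkin decomposable if and only if the inequality
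$$d\Big(x,\bigcap_iF_i\Big)\le\gamma\max_i d(x,F_i)\quad\text{for all }x\in\mathbb{R}^n$$
holds with a single constant $\gamma$ for all faces $F_i$ of $P_i$. For one fixed family of cones, this inequality is known as linear regularity [1], and for polyhedral cones it follows from Hoffman's bound [6].

Sufficiency is obtained by the classical argument which bounds the basic solutions of a linear program. The substance of the theorem is necessity, which is a uniform boundedness principle. It cannot be proved by translating the cones (Remark 8), and we construct suitable sets $K_i$ by a gliding hump argument.

The theorem shows that two of the known results are optimal among those whose hypotheses involve only recession data. The Motzkin decomposable sets with a given recession cone are closed under nonempty intersection only if this cone is polyhedral. For $n\ge2$, the only recession functions for which addition always preserves the property are the linear ones.

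By conjugacy, we also determine when the infimal convolution of Lipschitz functions with given compact convex domains is always Lipschitz. It was conjectured in the preprint [16] that convex domains with nonempty interior suffice. For two equal compact domains, the property holds only for polytopes, even if one considers convex functions alone. The closest earlier results are the Lipschitzian characterizations of polyhedra by Walkup and Wets [15] and of polytopes by Laraki [7]. Our criterion concerns a fixed family of domains, and it can hold when none of them is a polytope.

Section 2 collects the facts on faces that we need. The characterization for intersections is proved in Section 3. Section 4 treats sums and infimal convolutions, and ends with a condition for composition which is sufficient but not necessary.

## 2 Preliminaries

We equip $\mathbb{R}^n$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and closed unit ball $\mathbb{B}$, and $d(x,S)$ denotes the distance from $x$ to $S$. Otherwise we follow [13]. Thus $\operatorname{cl}S$, $\operatorname{co}S$, $\operatorname{ri}S$, $0^+S$, $\delta_S$ and $\delta_S^*$ are the closure, convex hull, relative interior, recession cone, indicator function and support function of $S$, and $P^\circ$ is the negative polar of a cone $P$. For a proper lower semicontinuous (lsc) convex function $f$, we write $f^*$ for its conjugate and $f0^+$ for its recession function, whose epigraph is $0^+(\operatorname{epi}f)$. Infimal convolution is denoted by $\square$.

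A *face* of a closed convex set $S$ is a nonempty convex subset $F$ which contains every segment of $S$ whose relative interior meets $F$. We shall freely use the following facts (see [13, Sections 8, 11 and 18]).

Faces are closed, and a face of a face of $S$ is a face of $S$. A nonempty intersection of faces of sets $S_i$ is a face of $\bigcap_iS_i$. Each $x\in S$ lies in a smallest face $F(x,S)$, and $x\in\operatorname{ri}F(x,S)$. A face $F$ of a closed convex cone $C$ is a cone, and $F=C\cap\operatorname{span}F$. If $F\ne C$, some $u\in C^\circ$ is orthogonal to $F$ but not to $C$. The recession cone of a nonempty intersection of closed convex sets is the intersection of their recession cones. Finally, if $S$ contains no line and $\operatorname{ext}S$ is its set of extreme points, then
$$S=\operatorname{co}(\operatorname{ext}S)+0^+S.\tag{1}$$

**Definition 1** *A set $S\subset\mathbb{R}^n$ is* M-decomposable *if $S=K+P$, where $K$ is a nonempty compact convex set, called a* compact component *of $S$, and $P$ is a closed convex cone (necessarily $P=0^+S$). A proper lsc convex function is* M-decomposable *if its epigraph is.*

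*A family $(P_1,\dots,P_m)$ of closed convex cones in $\mathbb{R}^n$ is* M-stable *if $\bigcap_i(K_i+P_i)$ is empty or M-decomposable for all nonempty compact convex sets $K_1,\dots,K_m$.*

Throughout, $m\ge2$. The next theorem gathers the parts of Corollary 8 and Proposition 12 of [9] needed in Section 4.

**Theorem 2** *(a) A convex function $f:\mathbb{R}^n\to\mathbb{R}$ is M-decomposable if and only if $f^*$ is Lipschitz on $\operatorname{dom}f^*$.*

*(b) If $A$ is a linear mapping and $S$ is an M-decomposable subset of its range, then $A^{-1}(S)$ is M-decomposable.*

We also need an elementary observation, for which no novelty is claimed.

**Lemma 3** *If $K$ is a compact component of $S$ and $E$ is a face of $S$, then $E=(E\cap K)+0^+E$. In particular, $E$ meets $K$ and is M-decomposable.*

**Proof.** Write $x\in E$ as $a+z$ with $a\in K$ and $z\in0^+S$. For every $t>1$, the point $x$ is in the relative interior of the segment $[a,a+tz]\subset S$. Hence $a+\mathbb{R}_+z\subset E$, so $a\in E\cap K$ and $z\in0^+E$. The other inclusion is clear. ■

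## 3 Facial characterization of M-stable families of cones

**Theorem 4** *Let $P_1,\dots,P_m$ be closed convex cones in $\mathbb{R}^n$, and put $P:=\bigcap_iP_i$ and $L:=P\cap(-P)$. The following statements are equivalent:*

*(a) The family $(P_1,\dots,P_m)$ is M-stable.*

*(b) There is $\gamma>0$ such that, for all faces $F_i$ of $P_i$,*
$$d\Big(x,\bigcap_iF_i\Big)\le\gamma\max_i d(x,F_i)\quad\text{for all }x\in\mathbb{R}^n.\tag{2}$$

*(c) There is $\gamma>0$ such that (2) holds for all faces $F_i$ of $P_i$ with $\bigcap_iF_i=L$.*

*(d) There is $\gamma>0$ such that, for all $r\ge0$ and all compact convex sets $K_i\subset r\mathbb{B}$, the set $\bigcap_i(K_i+P_i)$ is empty or has a compact component contained in $\gamma r\mathbb{B}$.*

*Moreover, the admissible constants $\gamma$ in (b), (c) and (d) are the same.*

For two cones with $L=\{0\}$, condition (c) says that a nonzero face of $P_1$ and a nonzero face of $P_2$ either share a ray or make an angle bounded below by a fixed positive number.

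Two lemmas prepare the proof. The first produces a single compact component which moves infinitely many faces of a cone by different vectors. Since these faces need not be exposed, we descend along chains of faces, as in facial reduction [2].

**Lemma 5** *Let $C$ be a closed convex cone, $v\in C$, and $(F_k)$ a sequence of faces of $C$. Let $x_k\in F_k$, $r_k\in\operatorname{span}F(v,C)$ and $t_k>0$ satisfy*
$$r_k\to v,\qquad t_k\to+\infty,\qquad a_k:=t_k(x_k-r_k)\to0.$$
*Then there is an infinite set $J\subset\mathbb{N}$ with the following property. For every infinite $I\subset J$ and every $k\in I$, the set*
$$(K_I+C)\cap(a_k+\operatorname{span}F_k),\quad\text{where }K_I:=\operatorname{cl\,co}\{a_j:j\in I\},$$
*is a face of $K_I+C$.*

**Proof.** Since $v\in\operatorname{ri}F(v,C)$, we may discard finitely many indices and assume that
$$r_j-\tfrac12v\in F(v,C)\quad\text{and}\quad 2v-r_j\in F(v,C)\quad\text{for all }j.$$
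For each $k$ with $v\notin F_k$, let $G_k$ be the smallest face of $C$ containing $F_k$ and $v$. Choose $u_k\in G_k^\circ$ orthogonal to $F_k$ but not to $G_k$. The minimality of $G_k$ gives $\langle v,u_k\rangle\ne0$, so we may suppose that $\langle v,u_k\rangle=-1$. As $F(v,C)\subset G_k$, it follows that
$$-2\le\langle r_j,u_k\rangle\le-\tfrac12\quad\text{for all }j.\tag{3}$$
Select $J$ recursively so that, for all $j<k$ in $J$,
$$t_k>4t_j,\quad\text{and}\quad\langle a_k,u_j\rangle<t_j/2\ \text{ whenever }v\notin F_j.\tag{4}$$

Fix an infinite $I\subset J$ and put $S:=K_I+C$. Since $a_j\to0$, the set $K_I$ consists of the sums $\sum_{j\in I}\lambda_ja_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. For a face $G$ of $C$, let $K(G)$ be the set of such sums with $\lambda_j=0$ whenever $x_j\notin G$. We claim that, if $v\in G$, then
$$S\cap\operatorname{span}G=K(G)+G,\quad\text{and this set is a face of }S.\tag{5}$$

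This is clear for $G=C$, and we use downward induction on $\dim G$. If $G\ne C$, take a face $G'$ of least dimension among those strictly containing $G$. Take $u\in(G')^\circ$ orthogonal to $G$ but not to $G'$. By minimality, $G'\cap u^\perp=G$. All the $r_j$ lie in $\operatorname{span}G$. So, if $x_j\in G'$, then $\langle a_j,u\rangle=t_j\langle x_j,u\rangle\le0$, with equality exactly when $x_j\in G$. Thus $\langle\cdot,u\rangle$ is nonpositive on the face $K(G')+G'$ of $S$ and vanishes there exactly on $K(G)+G$. The latter set is therefore a face of $S$. Further,
$$K(G)+G\subset S\cap\operatorname{span}G\subset(S\cap\operatorname{span}G')\cap u^\perp=K(G)+G,$$
which proves (5).

Now let $k\in I$. If $v\in F_k$, then $a_k\in\operatorname{span}F_k$, and the conclusion is (5) with $G=F_k$.

Suppose that $v\notin F_k$. By (3) we have $\langle a_k,u_k\rangle\ge t_k/2$. If $j\in I$, $j<k$ and $x_j\in G_k$, then (3) and (4) give $\langle a_j,u_k\rangle\le2t_j<t_k/2$. If $j\in I$ and $j>k$, then $\langle a_j,u_k\rangle<t_k/2$ by (4). Consequently, the maximizers of $\langle\cdot,u_k\rangle$ on the face $K(G_k)+G_k$ of $S$ form the set $a_k+(G_k\cap u_k^\perp)$, which is then a face of $S$. By (5), every point of $S\cap(a_k+\operatorname{span}F_k)$ is such a maximizer. Hence $S\cap(a_k+\operatorname{span}F_k)=a_k+F_k$. This is a face of $a_k+(G_k\cap u_k^\perp)$, and so of $S$. ■

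The second lemma will allow an induction on the dimension.

**Lemma 6** *Let $(P_1,\dots,P_m)$ be M-stable, $v\in P:=\bigcap_iP_i$, and let $(F_k)$ be a sequence of faces of $P_1$ with $d(v,F_k)\to0$. Then:*

*(a) $d(v,F_k\cap P)\to0$.*

*(b) $d(v,F_k\cap u^\perp)\to0$ for every $u\in\operatorname{ri}(P_2^\circ\cap v^\perp)$.*

**Proof.** (a) The set $S:=P_1\cap\bigcap_{i\ge2}(\mathbb{B}+P_i)$ has a compact component, contained in some ball $r\mathbb{B}$. If $F$ is a face of $P_1$, then $F\cap S$ is a face of $S$ with recession cone $F\cap P$. Lemma 3 gives $F\cap S\subset r\mathbb{B}+(F\cap P)$. By homogeneity,
$$d(x,F\cap P)\le r\max_{i\ge2}d(x,P_i)\quad\text{for all }x\in F.$$
It suffices to apply this to the point of $F_k$ nearest to $v$.

(b) We argue by contradiction, in three steps.

*Step 1: choice of the faces.* If (b) fails, there are sequences $(F_k)$ of faces of $P_1$, of constant dimension, such that
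$$d(v,F_k)\to0\quad\text{and}\quad\inf_kd(v,F_k\cap u^\perp)>0.$$
Take one for which the dimension is least. Every relative boundary point of $F_k$ lies in a face of $F_k$ of smaller dimension. By minimality, no subsequence of these relative boundaries can approach $v$. So, after discarding finitely many indices, there is $\eta>0$ such that $v+2\eta\mathbb{B}$ meets neither $F_k\cap u^\perp$ nor the relative boundary of $F_k$.

By (a) there are $x_k\in F_k\cap P$ with $x_k\to v$, and we may assume that $\|x_k-v\|\le\eta$. The connected set $x_k+(\eta\mathbb{B}\cap\operatorname{span}F_k)$ is then contained in $F_k$, and $\langle\cdot,u\rangle$ does not vanish on it. Putting $\alpha_k:=-\langle x_k,u\rangle$, we obtain $\alpha_k>0$, $\alpha_k\to0$ and
$$|\langle z,u\rangle|\le\frac{\alpha_k}{\eta}\|z\|\quad\text{for all }z\in\operatorname{span}F_k.\tag{6}$$
In particular $x_k\ne v$. Define
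$$t_k:=\|x_k-v\|^{-1/2},\qquad a_k:=t_k(x_k-v),$$
$$W_k:=\bigcap_{i\ne2}\operatorname{span}F(x_k,P_i),\qquad Q_k:=P_2+W_k.$$
Note that $t_k\to+\infty$, $a_k\to0$ and $x_k\in W_k\subset\operatorname{span}F_k$. Apply Lemma 5 successively to the cones $P_i$ with $i\ne2$, using the faces $F(x_k,P_i)$ and $r_k:=v$. After passing to a subsequence, its conclusion holds for all these cones and for every infinite index set $I$.

*Step 2: a consequence of M-stability.* Let $I$ be infinite, let $(c_k)_{k\in I}$ be bounded with $c_k\in Q_k$, and put $K':=\operatorname{cl\,co}\{a_k-c_k:k\in I\}$. We claim that there is a bounded sequence $(z_k)_{k\in I}$ with
$$z_k\in W_k\quad\text{and}\quad a_k+z_k\in K'+P_2.\tag{7}$$

Indeed, consider
$$S:=(K'+P_2)\cap\bigcap_{i\ne2}(K_I+P_i)\quad\text{and}\quad E_k:=S\cap(a_k+W_k).$$
Write $c_k=q-z$ with $q\in P_2$ and $z\in W_k$. As $x_k\in\operatorname{ri}F(x_k,P_i)$, for large $\lambda>0$ we have $z+\lambda x_k\in P_i$ for all $i\ne2$. Also
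$$a_k+z+\lambda x_k=(a_k-c_k)+(q+\lambda x_k)\in K'+P_2.$$
So $E_k$ is nonempty, and it is a face of $S$ by Step 1. By M-stability and Lemma 3, all the sets $E_k$ meet one compact component of $S$. This yields (7).

*Step 3: choice of $(c_k)$.* By Moreau's decomposition theorem [11],
$$u=u_k+w_k,\qquad u_k\in Q_k^\circ=P_2^\circ\cap W_k^\perp,\qquad w_k\in\operatorname{cl}Q_k,\qquad\langle w_k,u_k\rangle=0.$$
Put $\rho_k:=\|w_k\|$, so that $\langle w_k,u\rangle=\rho_k^2$. Since $v-x_k\in Q_k$,
$$0<\alpha_k=\langle v-x_k,u\rangle\le\langle v-x_k,w_k\rangle\le\rho_k\|x_k-v\|.\tag{8}$$

Suppose first that $\rho_k\ge\rho>0$ for all $k$ in an infinite set $I$. Approximating $2w_k/\rho_k^2$, we find $c_k\in Q_k$ with $\|c_k\|\le3/\rho$ and $\langle c_k,u\rangle\ge1$. Since $\langle a_k,u\rangle<0$, we have $\langle\cdot,u\rangle\le-1$ on $K'+P_2$. But (6) shows that the bounded sequence in (7) satisfies $\langle a_k+z_k,u\rangle\to0$, a contradiction.

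Therefore $\rho_k\to0$, that is, $u_k\to u$. Put $\beta_k:=-\langle v,u_k\rangle\ge0$ and $N:=P_2^\circ\cap v^\perp$. If $\beta_k=0$, then $u_k\in N$. For large $k$ this gives $2u_k-u\in N$, because $u\in\operatorname{ri}N$. This is impossible, since $\langle x_k,2u_k-u\rangle=\alpha_k>0$. We may thus assume that all $\beta_k$ are positive, and define
$$y_k:=\frac{u_k}{\beta_k}+\frac{u}{2\alpha_k}\in P_2^\circ.$$
From $u_k\in W_k^\perp$ and (6) we get
$$\langle a_k,y_k\rangle=\frac{t_k}{2}\quad\text{and}\quad|\langle z,y_k\rangle|\le\frac{\|z\|}{2\eta}\quad\text{for all }z\in W_k.\tag{9}$$

The vector $e_k:=\|a_k\|w_k/\rho_k\in\operatorname{cl}Q_k$ satisfies $\langle e_k,u\rangle>0$ and, by (8),
$$\langle e_k,y_k\rangle=\frac{t_k\|x_k-v\|\rho_k}{2\alpha_k}\ge\frac{t_k}{2}.$$
Hence there is $c_k\in Q_k$ with $\|c_k\|\le2\|a_k\|$, $\langle c_k,u\rangle>0$ and $\langle c_k,y_k\rangle\ge t_k/4$. The points $b_k:=a_k-c_k$ satisfy
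$$b_k\to0,\qquad\langle b_k,u\rangle<0,\qquad\langle b_k,y_k\rangle\le t_k/4.$$

Fix $j$. For all large $k$ we have $\langle b_j,u_k\rangle<0$, and hence $\langle b_j,y_k\rangle<0$. For all large $k$ we also have $\langle b_k,y_j\rangle\le t_j/4$. We can therefore select recursively an infinite set $I$ such that $\langle b_j,y_k\rangle\le t_k/4$ for all $j,k\in I$. Then $\langle\cdot,y_k\rangle\le t_k/4$ on $K'+P_2$ for $k\in I$, so (7) and (9) give
$$\frac{t_k}{2}-\frac{\|z_k\|}{2\eta}\le\frac{t_k}{4}.$$
Thus $\|z_k\|\ge\eta t_k/2\to+\infty$, contrary to the boundedness of $(z_k)$. ■

**Proof of Theorem 4.** The cones $P_i$, their faces and the sets $K_i+P_i$ are invariant under translations by $L$. Orthogonal projection onto $L^\perp$ therefore changes neither the four statements nor the admissible constants. So we assume that $L=\{0\}$. The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a) are trivial.

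(c)$\Rightarrow$(d). Let $S:=\bigcap_i(K_i+P_i)$ be nonempty, with $K_i\subset r\mathbb{B}$. It contains no line, since $0^+S=P$. Given $x\in\operatorname{ext}S$, write $x=a_i+x_i$ with $a_i\in K_i$ and $x_i\in P_i$, and put $F_i:=F(x_i,P_i)$. If $z\in\bigcap_iF_i$, then $x\pm\varepsilon z\in S$ for small $\varepsilon>0$, so $z=0$. Thus (c) gives $\|x\|\le\gamma\max_i\|a_i\|\le\gamma r$. By (1), $\operatorname{cl\,co}(\operatorname{ext}S)$ is a compact component of $S$ contained in $\gamma r\mathbb{B}$.

(d)$\Rightarrow$(b). Put $r:=\max_id(x,F_i)$ and choose $a_i\in r\mathbb{B}$ with $x\in a_i+F_i$. Then $\bigcap_i(a_i+F_i)$ is a face of $\bigcap_i(a_i+P_i)$ which contains $x$ and has recession cone $\bigcap_iF_i$. By (d) and Lemma 3, $x\in\gamma r\mathbb{B}+\bigcap_iF_i$.

So (b), (c) and (d) are equivalent, with the same constants.

(a)$\Rightarrow$(c). We use induction on $n$, the case $n=0$ being trivial. Assume that (a) holds and (c) fails. By homogeneity and compactness of the unit sphere, there are a unit vector $v$ and faces $F_k^i$ of $P_i$ such that
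$$\bigcap_iF_k^i=\{0\}\ \text{ for all }k\quad\text{and}\quad d(v,F_k^i)\to0\ \text{ for all }i.$$
Clearly $v\in P$. Put $G^i:=F(v,P_i)$. Let us show that, for each $i$,
$$d\Big(v,\ F_k^i\cap\bigcap_{j\ne i}G^j\Big)\to0.\tag{10}$$

By symmetry we take $i=1$. If $v$ is interior to every $P_j$ with $j\ge2$, then $G^j=P_j$ for these $j$, and (10) is Lemma 6(a). Otherwise we may suppose that $v$ is not interior to $P_2$. Choose a nonzero $u\in\operatorname{ri}(P_2^\circ\cap v^\perp)$ and put $H:=u^\perp$. For nonempty compact convex sets $K_j\subset H$ we have
$$\bigcap_j\big(K_j+(P_j\cap H)\big)=H\cap\bigcap_j(K_j+P_j).$$
If nonempty, this set is a face of $\bigcap_j(K_j+P_j)$, because $\langle\cdot,u\rangle\le0$ on $K_2+P_2$. By Lemma 3, the cones $P_j\cap H$ thus form an M-stable family in $H$. By the induction hypothesis, they satisfy (b). Apply (2) at the point $v$ to their faces $F_k^1\cap H$ and $G^j\cap H$ for $j\ge2$. The latter faces contain $v$, and $d(v,F_k^1\cap H)\to0$ by Lemma 6(b). This proves (10).

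Choose now $x_k^i\in F_k^i\cap\bigcap_{j\ne i}G^j$ with $x_k^i\to v$, and define
$$r_k^i:=v-2\sum_{j\ne i}(x_k^j-v).$$
Then $r_k^i\in\operatorname{span}G^i$ and $r_k^i\to v$. Take positive numbers $t_k\to+\infty$ so slowly that $a_k^i:=t_k(x_k^i-r_k^i)\to0$ for every $i$. The point
$$s_k:=a_k^i+t_kx_k^i=t_k\Big(v+2\sum_{j=1}^m(x_k^j-v)\Big)$$
does not depend on $i$, and $\|s_k\|\to+\infty$.

Applying Lemma 5 successively to $P_1,\dots,P_m$, we obtain an infinite set $I$ for which its conclusion holds for all these cones. Put $K_i:=\operatorname{cl\,co}\{a_k^i:k\in I\}$ and $S:=\bigcap_i(K_i+P_i)$. For $k\in I$, the set
$$S\cap\bigcap_i(a_k^i+\operatorname{span}F_k^i)$$
contains $s_k$, is a face of $S$, and has recession cone $\bigcap_iF_k^i=\{0\}$. By (a) and Lemma 3, all the points $s_k$ with $k\in I$ lie in one compact component of $S$. This contradiction finishes the proof. ■

The first assertion below is known [8, Section 5]. The second provides a converse.

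**Corollary 7** *Every finite family of polyhedral convex cones is M-stable. Conversely, if $P$ is a closed convex cone and $(P,P)$ is M-stable, then $P$ is polyhedral.*

**Proof.** In both assertions we may assume that $L=\{0\}$. If $\bigcap_iF_i=\{0\}$, then $\max_id(\cdot,F_i)$ has a positive minimum on the unit sphere. Polyhedral cones have finitely many faces, so they satisfy Theorem 4(c).

If $(P,P)$ is M-stable and the unit vectors $e,e'$ generate distinct extreme rays of $P$, then (2) at $x=e$ gives $1\le\gamma\|e-e'\|$. So $P$ has finitely many extreme rays, and it is polyhedral. ■

**Remark 8** *M-stability cannot be tested on translates of the cones.* Let $P\subset\mathbb{R}^3$ be the closed nonpolyhedral convex cone generated by
$$(1,-1,0),\qquad v:=(1,0,0),\qquad(1,k^{-1},k^{-2})\quad(k\ge1).$$
By Corollary 7, $(P,P)$ is not M-stable. Nevertheless, $P\cap(z+P)$ is M-decomposable for every $z\in\mathbb{R}^3$.

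Indeed, suppose otherwise. Then $z\ne0$, and by (1) this set has extreme points $x_l$ with $\|x_l\|\to+\infty$. As in the proof of (c)$\Rightarrow$(d), the faces $F(x_l,P)$ and $F(x_l-z,P)$ meet only at the origin. Hence $x_l$ and $x_l-z$ are boundary points of $P$ for large $l$. Also $x_l/\|x_l\|\to v$, because $P$ is locally polyhedral at each of its other unit vectors $w$, so that all faces passing close enough to $w$ contain it.

Near the direction $v$, the boundary of $P$ is a graph $\xi_3=\psi(\xi_1,\xi_2)$. Here $\psi=0$ for $\xi_2\le0$, and
$$\psi(\xi_1,\xi_2)=\frac{(2k+1)\xi_2-\xi_1}{k(k+1)}\quad\text{if }\ \frac1{k+1}\le\frac{\xi_2}{\xi_1}\le\frac1k.$$
The increment of $\psi$ along the projection of the segment $[x_l-z,x_l]$ equals $z_3$ and tends to $0$, so $z_3=0$. Since $(2k+1)z_2-z_1$ has a constant nonzero sign for large $k$, this segment must lie in $\{\xi_2\le0\}$ for large $l$. Then $x_l$ is an extreme point of the polyhedron $G\cap(z+G)$, where $G$ is the cone generated by $v$ and $(1,-1,0)$. This is impossible, as $\|x_l\|\to+\infty$.

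## 4 Sum, infimal convolution and composition

Let $p$ be a proper lsc sublinear function on $\mathbb{R}^n$. The epigraphs of the M-decomposable functions $f$ with $f0^+=p$ are exactly the sets $K+\operatorname{epi}p$, with $K\subset\mathbb{R}^{n+1}$ nonempty, compact and convex. Theorem 4 therefore applies directly to pointwise maxima. For sums we need the following notions.

**Definition 9** *A* cell *of $p$ is a set $\Gamma\subset\operatorname{dom}p$ such that $\{(x,p(x)):x\in\Gamma\}$ is a face of $\operatorname{epi}p$.*

*A family $(p_1,\dots,p_m)$ of proper lsc sublinear functions is* additively M-stable *if $f_1+\dots+f_m$ is M-decomposable or identically $+\infty$ whenever each $f_i$ is M-decomposable with $f_i0^+=p_i$.*

The cells correspond to the faces of $\operatorname{epi}p$ which do not contain $(0,1)$. They cover $\operatorname{dom}p$, since the smallest face containing $(x,p(x))$ is of this kind.

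**Theorem 10** *A family $(p_1,\dots,p_m)$ of proper lsc sublinear functions on $\mathbb{R}^n$ is additively M-stable if and only if there is $\gamma>0$ with the following property: for all cells $\Gamma_i$ of $p_i$ and all $x_i\in\Gamma_i$, some $x\in\bigcap_i\Gamma_i$ satisfies*
$$\|x-x_i\|+|p_i(x)-p_i(x_i)|\le\gamma\max_{j,l}\|x_j-x_l\|\quad\text{for all }i.\tag{11}$$
*It is enough to require this when $\bigcap_i\Gamma_i$ is the subspace*
$$L_0:=\{x\in\mathbb{R}^n:p_i(x)+p_i(-x)=0\text{ for all }i\}.$$

**Proof.** Let $f_i$ be M-decomposable with $f_i0^+=p_i$. In $\mathbb{R}^n\times\mathbb{R}^m$, put
$$P_i:=\{(x,\alpha):p_i(x)\le\alpha_i\}\quad\text{and}\quad S_i:=\{(x,\alpha):f_i(x)\le\alpha_i\}.$$
As $f_i$ varies, $S_i$ runs through all M-decomposable sets with recession cone $P_i$. Put
$$f:=\sum_if_i,\qquad p:=\sum_ip_i,\qquad S:=\bigcap_iS_i,\qquad P:=\bigcap_iP_i.$$
The set $S$ is nonempty exactly when $f$ is proper, and then $f0^+=p$ by [13, Theorem 9.3]. We show that in this case $f$ is M-decomposable if and only if $S$ is.

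The mapping $T(x,\alpha):=(x,\sum_i\alpha_i)$ sends $S$ onto $\operatorname{epi}f$ and $P$ onto $\operatorname{epi}p$. Hence
$$S=K+P\quad\Longrightarrow\quad\operatorname{epi}f=T(K)+\operatorname{epi}p.\tag{12}$$
Conversely, let $\operatorname{epi}f=K+\operatorname{epi}p$ with $K$ compact and convex, and let $K_0$ be the projection of $K$ onto $\mathbb{R}^n$. Each $f_i$ is bounded below on $K_0$ and $f$ is bounded above there. So the set
$$M:=\{(a,f_1(a),\dots,f_m(a)):a\in K_0\}\subset S$$
is bounded. For $x\in\operatorname{dom}f$ there is $a\in K_0$ with $f(x)\ge f(a)+p(x-a)$. The inequalities $f_i(x)\le f_i(a)+p_i(x-a)$ must then all be equalities. It follows that $S=\operatorname{cl\,co}M+P$.

Thus $(p_1,\dots,p_m)$ is additively M-stable if and only if $(P_1,\dots,P_m)$ is M-stable.

The faces of $P_i$ are the sets $F_i=\{(x,\alpha):(x,\alpha_i)\in E_i\}$, with $E_i$ a face of $\operatorname{epi}p_i$. If some $E_i$ contains $(0,1)$, then $\bigcap_jF_j$ contains $(0,e_i)$, where $e_i$ is the $i$th coordinate vector, and this point is not in $-P$. So Theorem 4(c) involves only faces of the form
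$$F_i=\{(x,\alpha):x\in\Gamma_i,\ \alpha_i=p_i(x)\},\tag{13}$$
where the $\Gamma_i$ are cells and $\bigcap_i\Gamma_i=L_0$. It remains to compare (2) and (11) for an arbitrary family of faces of the form (13).

Suppose that (2) holds. Let $x_i\in\Gamma_i$ and $\varepsilon:=\max_{j,l}\|x_j-x_l\|$. The point $(x_1,p_1(x_1),\dots,p_m(x_m))$ is within $\varepsilon$ of each $F_i$. It is therefore within $\gamma\varepsilon$ of a point $(x,p_1(x),\dots,p_m(x))$ with $x\in\bigcap_i\Gamma_i$. This gives (11) with constant $2\gamma+1$.

Suppose that (11) holds, and let $(z,\alpha)$ be within $\varepsilon$ of each $F_i$. There are $x_i\in\Gamma_i$ with $\|z-x_i\|\le\varepsilon$ and $|\alpha_i-p_i(x_i)|\le\varepsilon$. For the point $x$ given by (11), the numbers $\|x-z\|$ and $|p_i(x)-\alpha_i|$ are at most $(2\gamma+1)\varepsilon$. This gives (2) with constant $\sqrt{m+1}\,(2\gamma+1)$. We conclude by Theorem 4. ■

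Part (b) below is a converse, at the level of recession functions, to the stability under addition of affine functions [9, Proposition 9].

**Corollary 11** *Let $q$ be a proper lsc sublinear function on $\mathbb{R}^n$.*

*(a) The pair $(q,q)$ is additively M-stable if and only if $q$ is polyhedral.*

*(b) If $n\ge2$, the pair $(p,q)$ is additively M-stable for every proper lsc sublinear $p$ if and only if $q$ is linear.*

**Proof.** (a) If $q$ is polyhedral, so are the cones $P_i$ in the preceding proof, and Corollary 7 applies. Conversely, let $\Lambda$ be the lineality space of $\operatorname{epi}q$. The unit generators $e$ of the extreme rays of $\Lambda^\perp\cap\operatorname{epi}q$ give faces $\Lambda+\mathbb{R}_+e$ of $\operatorname{epi}q$. Any two of these faces meet in $\Lambda$, so at most one contains $(0,1)$. For two distinct remaining generators, (11) gives $1=d(e,\Lambda)\le\gamma\|e-e'\|$. So there are finitely many generators, and $q$ is polyhedral.

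(b) If $q$ is linear, its only cell is $\mathbb{R}^n$, and (11) holds with $x:=x_1$. For the converse, take first $p:=\|\cdot\|$, for which every ray is a cell. Suppose that $q$ has a cell $\Gamma$ other than $\{0\}$ and $\mathbb{R}^n$. Since the unit sphere is connected, there are arbitrarily close unit vectors $x_1\notin\Gamma$ and $x_2\in\Gamma$. As $\mathbb{R}_+x_1\cap\Gamma=\{0\}$, this contradicts (11).

Hence either $\mathbb{R}^n$ is a cell, in which case $q$ is linear, or $\operatorname{dom}q=\{0\}$. In the latter case, (11) with $x_2=0$ would make every $p$ bounded on $\mathbb{B}\cap\operatorname{dom}p$. This fails for the lsc hull of the function equal to $\xi_2^2/\xi_1$ if $\xi_1>0$ and to $+\infty$ otherwise. ■

We turn to the conjugate form of Theorem 10. The normal cone of a compact convex set $D$ at $y\in D$ is $N_D(y):=\{x:\langle x,y\rangle=\delta_D^*(x)\}$. The supporting hyperplanes of $\operatorname{epi}\delta_D^*$ are the graphs of the functions $\langle\cdot,y\rangle$ with $y\in D$, and each proper face lies in one of them. So the cells of $\delta_D^*$ are exactly the faces of the normal cones of $D$.

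**Theorem 12** *Let $D_1,\dots,D_m$ be nonempty compact convex sets in $\mathbb{R}^n$ and $D:=D_1+\dots+D_m$. The following statements are equivalent:*

*(a) The function $h_1\square\cdots\square h_m$ is Lipschitz on $D$ whenever each $h_i$ is a convex function which has domain $D_i$ and is Lipschitz on it.*

*(b) The same holds without convexity of the $h_i$.*

*(c) The multifunction*
$$\Phi(b):=\Big\{(y_1,\dots,y_m)\in D_1\times\dots\times D_m:\sum_iy_i=b\Big\}$$
*is Lipschitz on $D$ for the Hausdorff distance.*

*(d) There is $\gamma>0$ such that $d(x,\bigcap_i\Gamma_i)\le\gamma\max_id(x,\Gamma_i)$ for all $x\in\mathbb{R}^n$, whenever each $\Gamma_i$ is a face of a normal cone of $D_i$.*

*If $D$ has nonempty interior, it is enough to require (d) when $\bigcap_i\Gamma_i=\{0\}$. If $m=2$ and $D_1=D_2$, the statements hold if and only if $D_1$ is a polytope.*

**Proof.** Put $p_i:=\delta_{D_i}^*$. A proper lsc convex function $f_i$ with $f_i0^+=p_i$ is finite-valued, and the equality $f_i0^+=p_i$ means that $\operatorname{cl\,dom}f_i^*=D_i$ [13, Theorem 13.3]. An lsc function which is Lipschitz on its domain has a closed domain. By Theorem 2(a), the functions $h_i$ in (a) are therefore exactly the conjugates of the M-decomposable functions $f_i$ with $f_i0^+=p_i$. Further, by [13, Theorem 16.4],
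$$(f_1+\dots+f_m)^*=h_1\square\cdots\square h_m.$$
By Theorem 2(a) again, (a) means that $(p_1,\dots,p_m)$ is additively M-stable.

Since the $p_i$ are Lipschitz, (11) is equivalent to the inequality in (d), up to a change of constant independent of the cells. Theorem 10 thus gives (a)$\Leftrightarrow$(d). It also gives the assertion for $D$ with nonempty interior, since then $L_0=\{0\}$. The assertion on polytopes follows from Corollary 11(a).

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate from
$$(h_1\square\cdots\square h_m)(b)=\min_{y\in\Phi(b)}\sum_ih_i(y_i).$$

It remains to derive (c) from (a). Let $\bar b\in D$ and $\bar y\in\Phi(\bar b)$, and take $h_i:=\|\cdot-\bar y_i\|+\delta_{D_i}$. Its conjugate $f_i$ satisfies
$$\operatorname{epi}f_i=\{(a,\langle a,\bar y_i\rangle):a\in\mathbb{B}\}+\operatorname{epi}p_i.$$
These compact components are bounded independently of $\bar y$. By Theorem 4(d) and (12), the epigraph of $f:=\sum_if_i$ has a compact component $K$ in a ball centered at the origin whose radius $R$ is independent of $\bar y$. For $b\in D$ we have $f^*(b)=\delta_K^*(b,-1)$, so $f^*$ is $R$-Lipschitz on $D$. As $f^*(\bar b)=0$, we obtain
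$$d(\bar y,\Phi(b))\le\min_{y\in\Phi(b)}\sum_i\|y_i-\bar y_i\|=f^*(b)\le R\|b-\bar b\|,$$
which is (c). ■

**Remark 13** In the plane the criterion is simple. Let $D_1,D_2\subset\mathbb{R}^2$ be compact and convex with nonempty interiors, and let $\Sigma_i$ be the set of unit vectors which are interior to no normal cone of $D_i$. The nonzero cells of $\delta_{D_i}^*$ are the rays through the points of $\Sigma_i$ and certain sectors bounded by such rays. The angle between two nonzero cells meeting only at the origin is attained on boundary rays. So the statements of Theorem 12 hold if and only if
$$\inf\{\|e_1-e_2\|:e_1\in\Sigma_1,\ e_2\in\Sigma_2,\ e_1\ne e_2\}>0.$$

This fails for two discs. It holds for the lens $D_1:=(\mathbb{B}+c)\cap(\mathbb{B}-c)$, with $c:=(0,\sqrt3/2)$, and its rotation $D_2$ through a right angle. Indeed, $\Sigma_1$ and $\Sigma_2$ then consist of the directions within $\pi/6$ of the vertical and horizontal axes, respectively. Thus an additively M-stable pair may consist of two nonpolyhedral norms.

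We finish with composition. The condition below holds when $C$ is polyhedral, and also when $C$ lies in the range of $A$.

**Proposition 14** *Let $A:\mathbb{R}^n\to\mathbb{R}^l$ be linear with range $V$, and let $C\subset\mathbb{R}^l$ be a closed convex cone. Assume that there is $\gamma>0$ such that*
$$d(x,F\cap V)\le\gamma\,d(x,V)\quad\text{for every face }F\text{ of }C\text{ and every }x\in F.\tag{14}$$
*Then $A^{-1}(S)$ is empty or M-decomposable for every M-decomposable set $S$ with $0^+S=C$.*

**Proof.** The only face of $V$ is $V$. Applying (14) to the projection of an arbitrary point onto $F$, we see that $(C,V)$ satisfies (2) with constant $2\gamma+1$. By Theorem 4, $S\cap V$ is empty or M-decomposable. Since $A^{-1}(S)=A^{-1}(S\cap V)$, Theorem 2(b) concludes the proof. ■

**Remark 15** Applied to the mapping $(x,\alpha)\mapsto(Ax,\alpha)$ and the cone $\operatorname{epi}(f0^+)$, Proposition 14 gives a sufficient condition for a proper composition $f\circ A$, with $f$ M-decomposable, to be M-decomposable.

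By Theorem 4, condition (14) is necessary and sufficient for all nonempty sets $(K+C)\cap(K'+V)$, with $K$ and $K'$ compact and convex, to be M-decomposable. It is not necessary for the conclusion of Proposition 14 alone. If $n=1$, every nonempty preimage is a closed interval and hence M-decomposable, whereas (14) fails when $V$ is spanned by a boundary ray of a circular cone in $\mathbb{R}^3$. We do not obtain an exact criterion for preimages.
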